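\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\Fresh}{\mathrm{Fresh}}
\newcommand{\defd}{\mathit{def}}
\newcommand{\req}{\emph{ReqPivot}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{When Do Inductive Satisfiability Certificates Exist? Exact Criteria for Two Classes of Quantified Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Do Inductive Satisfiability Certificates Exist?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ratschan, Nugraha, Janota and Dan\v{c}o certify satisfiability of universally quantified formulas over linear integer arithmetic and uninterpreted functions by induction along a well-order. Their algorithms either fix this order or ask the user for it. We give an algorithm that needs no such input and that, on two classes of formulas, finds a certificate whenever one exists for any well-order. Both classes consist of \emph{uniform} formulas: function applications are not nested, and the non-ground applications of each symbol differ only by shifts. The first class has one quantified variable. The second has any number of variables, ranging over a finite union of polyhedra with full-dimensional recession cones, and requires that the terms for which the formula can be solved be the same throughout this range. For each class we give a necessary and sufficient condition for a certificate to exist. We also show that no sound algorithm is complete in this sense for all uniform formulas with two variables, or for all formulas with one variable.
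\end{abstract}

\section{Introduction}

A satisfiable formula with universal quantifiers and uninterpreted function symbols need not have a model that an SMT solver can write down. Ratschan et al.~\cite{RNJD} therefore introduced \emph{satisfiability certificates}. Such a certificate well-orders the instances of the quantified formula so that each instance can be satisfied by choosing function values that no earlier instance mentions.

Their main theorem~\cite[Theorem~3]{RNJD} says that a certificate is found for every satisfiable formula with one quantified variable, unary function symbols and uniform coefficients that meets a condition called \req. This condition permits induction outward from an interval. A revised version of their paper~\cite{DJNR} allows several variables and arbitrary linear arguments, but its algorithm takes the well-order and a decomposition of the instances into regions from the user.

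The definition of a certificate, however, allows every well-order, including non-computable ones. In this paper we ask for an algorithm that is complete with respect to this definition. We

\begin{itemize}
\item give a sound algorithm that searches for the order itself (Theorem~\ref{thm:sound}),
\item extend the completeness theorem of~\cite{RNJD} to uniform formulas with any number of variables and any arity, under a geometric condition that \req\ implies (Theorem~\ref{thm:main}(a)),
\item characterize the existence of a certificate, and prove that the algorithm finds one whenever one exists, for all uniform formulas with one variable, and for uniform formulas with several variables that are stationary and have a wide guard (Theorem~\ref{thm:main}(b,c)), and
\item show that no sound algorithm achieves this if uniformity is dropped for one variable, or stationarity for two (Theorem~\ref{thm:limits}).
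\end{itemize}

The restrictions are explained in Section~\ref{sec:problem}. The main work lies in the necessity part of the characterizations, which turns an arbitrary well-order into one of a simple form.

\section{Related Work}

\paragraph{Inductive certification.}
We take the notion of certificate, and the loop over a growing finite set of instances, from~\cite{RNJD}. Our arithmetic test is a variant of the clash, collision and propagability conditions of~\cite{DJNR}. The completeness result~\cite[Theorem~4]{DJNR} and the termination analysis in that paper concern a method whose order and regions are given. On our two classes, our algorithm succeeds whenever that method proves satisfiability for some choice of these parameters.

\paragraph{Recurrence equations.}
Karp, Miller and Winograd~\cite{KMW}, and Bousquet-M\'elou and Petkov\v{s}ek~\cite{BP}, use linear duality to determine when a recurrence on an orthant has an evaluation order. For systems with case distinctions, this question is undecidable~\cite{SQ}, and Theorem~\ref{thm:limits} is in the same spirit. In a recurrence, the term that each equation defines is prescribed. A certificate may choose it differently at every instance, without any regular pattern.

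\paragraph{Local rules on lattices.}
Salo~\cite{Salo} proves that locally valid patterns on convex subsets of $\Z^k$ extend globally if a rule over a finite alphabet can be solved at each corner of its shape. Our sufficiency argument is of the same kind. The geometry of our spanning condition is that of Toom's criterion for eroding cellular automata~\cite{Toom}, which asks whether some ray meets all of a family of convex hulls; see~\cite{SST} for an exposition. The dual form, with at most $k+1$ directions, appears in bootstrap percolation~\cite[Lemma~2.1]{HS}. We prove what we need from this geometry directly.

\paragraph{Games.}
For one variable we use positional determinacy of mean-payoff games~\cite{EM,BSV}, together with the usual construction of potentials from shortest paths.

\section{Problem Statement}\label{sec:problem}

We consider formulas
\[
\phi\;\equiv\; F\wedge\forall\bar x.\;Q,\qquad \bar x=(x_1,\dots,x_k),
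\]
over the standard integers. Here $F$ and $Q$ are quantifier-free, and $F$ is ground. Both may contain linear arithmetic, divisibility by numerals, uninterpreted constants, and non-nested applications of uninterpreted function symbols of any arity.

Let $\T$ be the set of applications in $Q$ that depend on $\bar x$. We assume $\T\neq\emptyset$. Each $\tau\in\T$ has the form $f(A_\tau\bar x+b_\tau)$, where $A_\tau$ is a non-zero integer matrix and $b_\tau$ is a vector of linear terms in the uninterpreted constants. We use three restrictions.

\begin{itemize}
\item The formula is \emph{uniform} if terms of $\T$ with the same function symbol have the same matrix.
\item We regard $Q$ as given in the form $G\Rightarrow Q_0$, with a \emph{guard} $G\equiv\bigvee_j C_j\bar x\geq c_j$. The $C_j$ are integer matrices, and the $c_j$ are vectors of linear terms in the constants. The trivial guard \emph{true}, a single empty system of inequalities, is always available. The \emph{cone} of the guard is
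\[
K=\bigcup_j\{u\in\R^k\mid C_ju\geq0\}.
\]
The guard is \emph{wide} if every system $C_jy>0$ has a solution. For instance, \emph{true} and $0\leq x_1\leq x_2+c$ are wide.
\item The formula is \emph{stationary} if the sets of terms for which $Q$ can be solved are the same at all points of the guard (Definition~\ref{def:solvable}). This holds, in particular, if $\phi$ is uniform and $\bar x$ occurs in $Q_0$ only inside arguments.
\end{itemize}

The algorithm of~\cite{RNJD} treats uniform formulas with $k=1$ and unary symbols.

An algorithm is \emph{sound} if its answers \textsc{Sat} and \textsc{Unsat} are correct. It is \emph{complete for certificates} on a class if it returns \textsc{Sat} on every formula of that class that has a certificate. We will use two running examples, both uniform.

\begin{example}\label{ex:hex}
The conjunction of $f(0,0)=7$ and
\begin{align*}
\forall x,y.\;\;& f(x+1,y)+f(x,y+1)+f(x-1,y-1)\\
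&\quad+2f(x-1,y)+2f(x,y-1)+2f(x+1,y+1)=x.
\end{align*}
\end{example}

\begin{example}\label{ex:parity}
\[
\forall x.\;x\geq0\Rightarrow
\bigl(2\mid x\Rightarrow f(x)=2g(x)+1\bigr)\wedge
\bigl(2\nmid x\Rightarrow g(x+3)=2f(x+1)\bigr).
\]
\end{example}

\section{Notation and Terminology}

An \emph{instance} is a point $z\in\Z^k$, and $Q[z]$ is $Q$ with $z$ substituted for $\bar x$. We write $|z|$ for the Euclidean norm and $\|z\|$ for the maximum norm. Inequalities between vectors are componentwise.

As in~\cite{RNJD}, a \emph{cell} is an uninterpreted constant, or an uninterpreted function symbol applied to a tuple of integers. Under an interpretation $J$, the term $\tau=f(A_\tau\bar x+b_\tau)$ denotes at $z$ the cell
\[
\tau(z)=f\bigl(A_\tau z+J(b_\tau)\bigr).
\]
The uninterpreted constants and the variable-free applications in $\phi$ are its \emph{ground terms}. The finitely many cells they denote are the \emph{ground cells}. These notions, and those derived from them, depend on $J$, which we omit when it is clear.

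\section{Satisfiability Certificates}

\begin{definition}[Satisfiability Certificate~\cite{RNJD}]\label{def:cert}
A \emph{certificate} for $\phi$ consists of the following.
\begin{itemize}
\item An assignment $I$ of integers to a finite set $\defd(I)$ of cells. All interpretations extending $I$ must satisfy $F$ and agree on the function arguments in each $Q[z]$. We write $\Gamma_z$ for the set of cells occurring in $Q[z]$.
\item A well-order $\prec$ on $\Z^k$.
\item For each $z$, a set $X_z\subseteq\Gamma_z$ of \emph{propagated cells} that is disjoint from $\defd(I)$ and from all $\Gamma_{z'}$ with $z'\prec z$. Every assignment to $\Gamma_z\setminus X_z$ that agrees with $I$ must extend to an assignment to $\Gamma_z$ that satisfies $Q[z]$.
\end{itemize}
\end{definition}

The next statement is~\cite[Theorem~1]{RNJD}, whose proof extends $I$ by recursion along~$\prec$.

\begin{theorem}\label{thm:model}
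If $\phi$ has a certificate with assignment $I$, then $\phi$ has a model that extends $I$.
\end{theorem}

Two things constrain the choice of propagated cells: the terms for which an instance can be solved, and the other instances that share their cells. We define these in turn.

\begin{definition}[Solvable Set]\label{def:solvable}
Let $Q'$ result from $Q$ by replacing each $\tau\in\T$ with a new variable $v_\tau$. For $U\subseteq\T$, let $E_U$ be the conjunction of $t=t'\Rightarrow v_{f(t)}=v_{f(t')}$ over all $f(t),f(t')\in U$. For $S\subseteq\T$, put
\[
\Sol_S(\bar x)\;\equiv\;\forall (v_\tau)_{\tau\notin S}.\;
E_{\T\setminus S}\Rightarrow\exists (v_\tau)_{\tau\in S}.\;E_{\T}\wedge Q'.
\]
The set $S$ is \emph{solvable at $z$} under $J$ if $J\models\Sol_S(z)$. The formula $\phi$ is \emph{stationary} if, under each model of $F$, the same sets are solvable at all instances that satisfy the guard.
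\end{definition}

Supersets of solvable sets are solvable, and outside the guard every set is solvable.

\begin{definition}[Offsets]
For a uniform formula and an interpretation $J$, let
\[
D_\tau=\{d\in\Z^k\setminus\{0\}\mid \tau(0)=\sigma(d)\text{ for some }\sigma\in\T\},
\qquad D_S=\bigcup_{\tau\in S}D_\tau .
\]
\end{definition}

By uniformity, the instances other than $z$ at which a term of $\T$ denotes the cell $\tau(z)$ are exactly the $z+d$ with $d\in D_\tau$. If $A_\tau$ is injective, as it always is for $k=1$, then $D_\tau$ is finite. Otherwise $D_\tau$ contains every non-zero integer vector in the kernel of $A_\tau$. We put $D'_S=D_S$ if $D_S$ is finite. If it is infinite, we fix a subset $D'_S=\{\ell,-\ell\}\subseteq D_S$.

The necessity proofs will use a certificate only through the following lemma.

\begin{lemma}[Dependency Graph]\label{lem:graph}
Let $\phi$ be uniform and have a certificate. Then there are a model $J$ of $\phi$ and a finite set $Y$ of cells with the following property. Call $z$ \emph{regular} if $\tau(z)\notin Y$ for all $\tau\in\T$. One can choose, for each regular $z$, a set $S_z$ solvable at $z$ such that the graph on $\Z^k$ with edges
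\[
z\to z+d\qquad(z\text{ regular},\ d\in D'_{S_z})
\]
is acyclic, and each finite set of vertices is reachable from only finitely many vertices.
\end{lemma}

\begin{proof}
Take $J$ from Theorem~\ref{thm:model}. Let $z_{\min}$ be the least instance, and let $Y=\defd(I)\cup\Gamma_{z_{\min}}$. This set contains all ground cells of $Q$.

A regular $z$ differs from $z_{\min}$, so $X_z$ is disjoint from $Y$ and consists of cells of the form $\tau(z)$. Put $S_z=\{\tau\mid\tau(z)\in X_z\}$. No cell $\tau(z)$ lies in $Y$. We may therefore give the ground cells of $Q$ their values under $J$ and, independently, give arbitrary values to the cells $\tau(z)$ with $\tau\notin S_z$. The last requirement of Definition~\ref{def:cert} then shows that $S_z$ is solvable at $z$.

If $d\in D_{S_z}$, then $X_z$ meets $\Gamma_{z+d}$ and $d\neq0$, so $z\prec z+d$. Hence the graph is acyclic. Each vertex has finitely many immediate predecessors, because there are finitely many sets $D'_S$ and each is finite. Induction along $\prec$ shows that each vertex is reachable from finitely many vertices.\done
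\end{proof}

\section{Algorithm}

The algorithm orders instances by functions of the following kind.

\begin{definition}[Rank Function]
A \emph{potential} with \emph{slope} $w\in\Z^k$ is a function $\psi(z)=w\cdot z+\pi(z)$, where $\pi\colon\Z^k\to\Z$ depends only on $z$ modulo some integer $m\geq1$. A \emph{rank function} is the pointwise maximum of a finite non-empty set of potentials.
\end{definition}

Two conditions take the place of \req.

\begin{definition}[Spanning and Periodic Conditions]
Let $\phi$ be uniform and let $J$ be an interpretation.
\begin{itemize}
\item A vector $w\in\Z^k$ is a \emph{pivot direction} if there is a set $S$, solvable at every instance, with $w\cdot d>0$ for all $d\in D_S$. We say that $J$ satisfies the \emph{spanning condition} if for each non-zero $u\in K$ there is a pivot direction $w$ with $w\cdot u>0$.
\item Let $k=1$. We say that $J$ satisfies the \emph{periodic condition} if for each sign $s\in\{+,-\}$ there is a potential $\psi_s$, with non-zero slope of sign $s$, such that the following holds whenever $sz$ is large enough: some set $S$ solvable at $z$ has $\psi_s(z+d)>\psi_s(z)$ for all $d\in D_S$.
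\end{itemize}
\end{definition}

We read \req\ as the proofs in~\cite{RNJD} use it: its requirements hold in a model of $\phi$, and terms denoting the same cell receive the same value. For each sign $s$, it provides a set $S^s$ that is solvable at every instance and whose terms are extremal. Extremality implies that for $f(ax+b)\in S^s$ and $f(ax+b')\in\T$, the value of $(b-b')/a$ is zero or has sign $s$. The offsets are the non-zero integers among these values. Thus \req\ makes both $+1$ and $-1$ pivot directions, and implies the spanning condition. In higher dimensions, the role of this pair is played by up to $k+1$ directions.

\begin{property}\label{prop:sum}
For a uniform formula with trivial guard, the spanning condition holds iff some non-empty list of at most $k+1$ pivot directions sums to zero.
\end{property}

\begin{example}[Three Directions]
In Example~\ref{ex:hex}, a set is solvable iff it contains one of the three terms with coefficient $1$, since otherwise parity is an obstacle. So the formula is stationary. The linear forms $2x-y$, $2y-x$ and $-x-y$ attain their unique maxima over the six shifts at $(1,0)$, $(0,1)$ and $(-1,-1)$, respectively. Hence $(2,-1)$, $(-1,2)$ and $(-1,-1)$ are pivot directions, and they sum to zero.

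No two opposite vectors are both pivot directions. Moreover, the lexicographic extension of $0,1,2,\dots,-1,-2,\dots$ used in the examples of~\cite{DJNR} admits no certificate. Indeed, for large positive $x$ and $y$, the only term whose cell is new in that order is $f(x+1,y+1)$.
\end{example}

\begin{example}[A Non-Monotone Order]
In Example~\ref{ex:parity}, the solvable sets at even $z\geq0$ are those containing $f(x)$, whose only offset is $-1$. At odd $z\geq0$ they are those containing $g(x+3)$, whose only offset is $3$. Every certificate therefore has $z\prec z-1$ for all large even $z$, and \req\ fails. The periodic condition holds with $\psi_+(z)=z$ for even $z$, $\psi_+(z)=z+2$ for odd $z$, and $\psi_-(z)=-z$.
\end{example}

The test that the algorithm performs does not assume uniformity. For a rank function $\rho$, call $\tau\in\T$ \emph{fresh} at $z$ if $\tau(z)$ is not a ground cell, and $\rho(y)>\rho(z)$ whenever $y\neq z$ and $\sigma(y)=\tau(z)$ for some $\sigma\in\T$. This is expressed by a Presburger formula $\Fresh^\rho_\tau(\bar x)$ in $\bar x$ and the constants.

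\begin{definition}[Base and Extension Formulas]
For $n\geq0$, let $\Phi_n\equiv F\wedge\bigwedge_{\|z\|\leq n}Q[z]$. For a rank function $\rho$, let $\Psi(\rho,n)$ be
\begin{align*}
\exists r\,\forall\bar x.\;\;&\bigl(\rho(\bar x)\leq r\Rightarrow\|\bar x\|\leq n\vee\Sol_\emptyset(\bar x)\bigr)\\
{}\wedge{}&\Bigl(\rho(\bar x)>r\Rightarrow\bigvee_{S\subseteq\T}\bigl(\Sol_S(\bar x)\wedge\bigwedge_{\tau\in S}\Fresh^\rho_\tau(\bar x)\bigr)\Bigr).
\end{align*}
\end{definition}

In $\Phi_n\wedge\Psi(\rho,n)$, uninterpreted functions have only ground arguments. Replacing their applications by constants and adding the congruence axioms gives a Presburger formula, so satisfiability is decidable. For the same reason, stationarity is decidable.

\begin{theorem}[Soundness]\label{thm:sound}
If $\Phi_n\wedge\Psi(\rho,n)$ is satisfiable, then $\phi$ has a certificate, and hence a model.
\end{theorem}

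Fix an effective enumeration $\rho_0,\rho_1,\dots$ of the rank functions. Algorithm~\ref{alg} is sound by Theorem~\ref{thm:sound} and because $\phi$ implies each $\Phi_n$. The pair $(\rho_i,n)$ behind an answer \textsc{Sat} can be checked independently.

\begin{algorithm}
\caption{Rank-Based Satisfiability Check}\label{alg}
\begin{algorithmic}[1]
\Require $\phi\equiv F\wedge\forall\bar x.\,Q$
\For{$n=0,1,2,\dots$}
  \If{$\Phi_n$ is unsatisfiable} \Return \textsc{Unsat}\EndIf
  \If{$\Phi_n\wedge\Psi(\rho_i,n)$ is satisfiable for some $i\leq n$} \Return \textsc{Sat}\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Completeness for Certificates]\label{thm:main}
Let $\phi$ be uniform.
\begin{enumerate}
\item[(a)] If some model of $\phi$ satisfies the spanning condition, then Algorithm~\ref{alg} returns \textsc{Sat}.
\item[(b)] If $k=1$, the following are equivalent: $\phi$ has a certificate; some model of $\phi$ satisfies the periodic condition; Algorithm~\ref{alg} returns \textsc{Sat}.
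\item[(c)] If $\phi$ is stationary and its guard is wide, the following are equivalent: $\phi$ has a certificate; some model of $\phi$ satisfies the spanning condition; Algorithm~\ref{alg} returns \textsc{Sat}.
\end{enumerate}
\end{theorem}

Part (a) covers the formulas of~\cite[Theorem~3]{RNJD}. Part (b) replaces \req\ by a condition that is necessary as well as sufficient. The equivalences can also rule out all well-orders at once.

\begin{example}[No Certificate]\label{ex:none}
The stationary formula
\[
\forall x,y.\;f(x+1,y)+2f(x,y)+2f(x,y+1)=0
\]
is satisfied by $f=0$. Its pivot directions are the $w$ with $w_1>0$ and $w_1>w_2$. The spanning condition fails at $u=(-1,0)$, so there is no certificate. With the guard $x\geq0\wedge y\geq0$, the single direction $(2,1)$ suffices.
\end{example}

When the conditions do not depend on the interpretation, we obtain a decision procedure.

\begin{corollary}[Decidability]\label{cor:dec}
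Let $\phi$ be as in Theorem~\ref{thm:main}(b) or (c). Suppose that $Q$ contains no ground terms and that no uninterpreted constant occurs in a function argument in $F$. Then it is decidable whether $\phi$ has a certificate. If the periodic or spanning condition, respectively, holds, then Algorithm~\ref{alg} terminates on $\phi$.
\end{corollary}

\section{Limits of Completeness}

The algorithm in Theorem~\ref{thm:main} cannot be replaced by one that always terminates. A standard encoding of counter machines shows this even for the class whose decidability was left open in~\cite[Section~3]{RNJD}.

\begin{property}\label{prop:undec}
For uniform stationary formulas with one variable, unary symbols and trivial guard that meet the requirements of \req\ under every interpretation, both satisfiability and the existence of a certificate are undecidable.
\end{property}

For the following two larger classes, even completeness for certificates is impossible.

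\begin{theorem}[Incompleteness]\label{thm:limits}
No sound algorithm is complete for certificates on either of these classes:
\begin{enumerate}
\item[(i)] formulas with one variable and unary function symbols, not necessarily uniform;
\item[(ii)] uniform formulas with two variables and trivial guard, not necessarily stationary.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For uniform formulas with one variable, and for uniform stationary formulas with a wide guard, maxima of finitely many potentials certify every formula that any well-order certifies. On these classes the order need not come from the user. We have not implemented the algorithm or optimized its enumeration. We leave open whether part (c) of Theorem~\ref{thm:main} has an analogue for guards that are not wide. Formulas such as Example~\ref{ex:none} call for a stronger notion of certificate, since no choice of order can help them.

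\begin{thebibliography}{99}

\bibitem{BSV}
Bj\"orklund, H., Sandberg, S., Vorobyov, S.: Memoryless determinacy of parity and mean payoff games: a simple proof. Theor. Comput. Sci. \textbf{310}, 365--378 (2004)

\bibitem{BP}
Bousquet-M\'elou, M., Petkov\v{s}ek, M.: Linear recurrences with constant coefficients: the multivariate case. Discrete Math. \textbf{225}, 51--75 (2000)

\bibitem{DJNR}
Dan\v{c}o, M., Janota, M., Nugraha, A., Ratschan, S.: Inductive satisfiability certification for universal quantifiers and uninterpreted function symbols. Revised version of~\cite{RNJD}, arXiv:2602.16335

\bibitem{EM}
Ehrenfeucht, A., Mycielski, J.: Positional strategies for mean payoff games. Int. J. Game Theory \textbf{8}, 109--113 (1979)

\bibitem{HS}
Hartarsky, I., Szab\'o, R.: Subcritical bootstrap percolation via Toom contours. arXiv:2203.16366 (2022)

\bibitem{KMW}
Karp, R.M., Miller, R.E., Winograd, S.: The organization of computations for uniform recurrence equations. J. ACM \textbf{14}, 563--590 (1967)

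\bibitem{Minsky}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{RNJD}
Ratschan, S., Nugraha, A., Janota, M., Dan\v{c}o, M.: Inductive satisfiability certification for universal quantifiers and uninterpreted function symbols. arXiv:2602.16335, version of February 2026

\bibitem{Salo}
Salo, V.: Cutting corners. arXiv:2002.08730 (2020)

\bibitem{SQ}
Saouter, Y., Quinton, P.: Computability of recurrence equations. Theor. Comput. Sci. \textbf{116}, 317--337 (1993)

\bibitem{SST}
Swart, J.M., Szab\'o, R., Toninelli, C.: Peierls bounds from Toom contours. arXiv:2202.10999 (2022)

\bibitem{Tijdeman}
Tijdeman, R.: The chairman assignment problem. Discrete Math. \textbf{32}, 323--330 (1980)

\bibitem{Toom}
Toom, A.L.: Stable and attractive trajectories in multicomponent systems. In: Multicomponent Random Systems, pp. 549--575. Dekker (1980)

\end{thebibliography}

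\appendix

\section{Appendix}

\subsection*{Proof of Theorem~\ref{thm:sound}:}

Let $J$ satisfy $\Phi_n\wedge\Psi(\rho,n)$, with witness $r$. Divide the instances into three blocks:
\begin{gather*}
B_1=\{z\mid\rho(z)\leq r,\ \|z\|\leq n\},\qquad B_2=\{z\mid\rho(z)>r\},\\
B_3=\{z\mid\rho(z)\leq r,\ \|z\|>n\}.
\end{gather*}
Place $B_1$ before $B_2$, and $B_2$ before $B_3$. Order $B_2$ by increasing rank, and settle all remaining comparisons by a fixed well-order on $\Z^k$. The result is a well-order, since ranks in $B_2$ are integers bounded below. Let $I$ be the restriction of $J$ to the ground cells and the cells of the instances in $B_1$. It is finite, determines all arguments, and makes $F$ true.

For $z\in B_1\cup B_3$, put $X_z=\emptyset$. In $B_1$, the assignment $I$ already satisfies $Q[z]$. In $B_3$, the empty set is solvable, so $Q[z]$ holds for all assignments that agree with $I$.

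For $z\in B_2$, let $S$ be the set of all terms fresh at $z$, and put $X_z=\{\tau(z)\mid\tau\in S\}$. A cell of $X_z$ is not ground, and any other instance containing it has greater rank, so that instance comes later in $B_2$. This gives both disjointness requirements. Freshness depends only on the cell, so no term outside $S$ denotes a cell of $X_z$ at $z$. Finally, $S$ contains a solvable set and is therefore solvable. This gives the extension requirement.\done

\subsection*{Proof of Theorem~\ref{thm:main}:}

We prove three lemmas and then combine them. Throughout, $\phi$ is uniform.

\begin{lemma}\label{lem:suff}
If an interpretation $J$ satisfies the spanning condition, or $k=1$ and $J$ satisfies the periodic condition, then $J\models\Psi(\rho,n)$ for some rank function $\rho$ and all large $n$.
\end{lemma}

\begin{proof}
Call $z$ \emph{blocked} if $\tau(z)$ is a ground cell for some $\tau$ with injective $A_\tau$. Only finitely many instances are blocked.

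Suppose that $z$ is not blocked and that $\psi$ is one of the potentials defining $\rho$, with $\psi(z)=\rho(z)$. Suppose also that the terms of $S$ have injective matrices and that $\psi(z+d)>\psi(z)$ for all $d\in D_S$. Then every term of $S$ is fresh at $z$, because
\begin{equation}\label{eq:fresh}
\rho(z+d)\geq\psi(z+d)>\psi(z)=\rho(z)\qquad(d\in D_S).
\end{equation}

\emph{Periodic condition.} Take $\rho=\max(\psi_+,\psi_-)$. It equals $\psi_s$ when $sz$ is large, and it tends to infinity with $|z|$. By~\eqref{eq:fresh}, all but finitely many instances have a solvable set of fresh terms. Choose $r$ above the ranks of the exceptions, and $n$ so large that $\rho(z)\leq r$ implies $|z|\leq n$.

\emph{Spanning condition.} A non-empty polyhedron is the sum of a polytope and its recession cone. So the instances satisfying the guard lie within bounded distance of $K$. If $K=\{0\}$, they are finite in number, and $\rho=0$, $r=0$ will do.

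Otherwise, the unit vectors in $K$ form a non-empty compact set. Hence there are a finite set $W$ of pivot directions and an $\varepsilon>0$ such that
\[
\rho(u):=\max_{w\in W}w\cdot u\geq\varepsilon|u|\qquad(u\in K).
\]
As $\rho$ is Lipschitz continuous, for each $r$ only finitely many instances in the guard have rank at most $r$. Choose $r$ above the ranks of the blocked instances, and $n$ above the norms of these finitely many instances. The first implication in $\Psi(\rho,n)$ holds because $\emptyset$ is solvable outside the guard.

For the second, let $\rho(z)>r$. Choose $w\in W$ with $w\cdot z=\rho(z)$, and a set $S$ that makes $w$ a pivot direction. The set $D_S$ contains no opposite vectors, so the terms of $S$ have injective matrices. They are fresh at $z$ by~\eqref{eq:fresh}.\done
\end{proof}

For one variable we need the following form of positional determinacy of mean-payoff games~\cite{EM,BSV}. Consider a finite directed multigraph with integer edge weights in which every vertex has an outgoing edge and belongs to one of two players, Max and Min. A \emph{positional strategy} of a player keeps one outgoing edge at each of that player's vertices and deletes the other edges leaving them. Then one of the following holds:
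\begin{enumerate}
\item[(G1)] Max has a positional strategy under which every cycle has positive weight.
\item[(G2)] There are a vertex $v$ and a positional strategy of Min under which no cycle reachable from $v$ has positive weight.
\end{enumerate}

\begin{lemma}\label{lem:one}
If $k=1$ and $\phi$ has a certificate, then the model $J$ of Lemma~\ref{lem:graph} satisfies the periodic condition.
\end{lemma}

\begin{proof}
We construct $\psi_+$. The substitution $x\mapsto-x$ then gives $\psi_-$.

All but finitely many instances are regular. Under $J$, each $\Sol_S$ defines a Presburger subset of $\Z$, which is eventually periodic. Choose $N$ and $m\geq1$ such that all $z\geq N$ are regular and the sets solvable at such $z$ depend only on $z\bmod m$.

Define a game in which Max owns the residues $i$ modulo $m$. Min owns the pairs $(i,S)$ such that $S$ is solvable at the instances $z\geq N$ with residue $i$. The edges are
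\begin{itemize}
\item $i\to(i,S)$, of weight $0$,
\item $(i,S)\to(i+d)\bmod m$, of weight $d$, for each $d\in D_S$, and
\item $(i,S)\to i$, of weight $1$, if $D_S=\emptyset$.
\end{itemize}
The sets $S_z$ show that each residue has an outgoing edge.

Suppose that (G2) holds. After following one edge if necessary, we may assume that $v$ is a residue. Under Min's strategy, no pair $(i,S)$ with $D_S=\emptyset$ is reachable from $v$, since such a pair lies on a cycle of weight $1$. Every path from $v$ decomposes into a simple path and cycles, so the weights of these paths have an upper bound~$c$.

Take any $z_0\geq N$ with residue $v$. As long as $z_j\geq N$, let $z_{j+1}=z_j+d$, where $d$ is Min's choice at $(z_j\bmod m,S_{z_j})$. This gives a path in the dependency graph. It projects to a path in the game that follows Min's strategy, so $z_j\leq z_0+c$. It cannot repeat a vertex, so it eventually drops below $N$. It then lies in $[N-\delta,N)$, where $\delta$ bounds the absolute values of all offsets. This finite set is thus reachable from infinitely many $z_0$, contrary to Lemma~\ref{lem:graph}.

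Hence (G1) holds. Let $S^i$ be Max's choice at $i$. Form the multigraph on the residues that has, for each $d\in D_{S^i}$, an edge $i\to(i+d)\bmod m$ of cost $md-1$. A simple cycle has at most $m$ edges, and its offsets sum to at least $1$. Its cost is therefore non-negative. Consequently there is a least cost $\pi(i)$ among all paths starting at $i$, the empty path included, and
\[
\pi(i)\leq md-1+\pi\bigl((i+d)\bmod m\bigr)\qquad(d\in D_{S^i}).
\]
The potential $\psi_+(z)=mz+\pi(z\bmod m)$ satisfies $\psi_+(z+d)\geq\psi_+(z)+1$ for all $z$ with residue $i$ and all $d\in D_{S^i}$. Since $S^i$ is solvable at every such $z\geq N$, the proof is complete.\done
\end{proof}

\begin{lemma}\label{lem:many}
If $\phi$ is stationary, has a wide guard and has a certificate, then the model $J$ of Lemma~\ref{lem:graph} satisfies the spanning condition.
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be the family of sets that are solvable at every instance. By stationarity, $S_z\in\mathcal{A}$ for each regular $z$ in the guard. Suppose that a unit vector $u\in K$ has $w\cdot u\leq0$ for every pivot direction $w$. Fix a disjunct $C\bar x\geq c$ of the guard with $Cu\geq0$. We will construct paths in the dependency graph that start arbitrarily far out in direction $u$ and end in a fixed finite set.

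\smallskip\noindent\textbf{Step 1.} \emph{For each $S\in\mathcal{A}$ there is a $t_S\geq0$ such that $-t_Su$ lies in the convex hull of $D'_S$.}

If not, separate this compact convex set from the closed ray $\{-tu\mid t\geq0\}$. This gives $w\in\R^k$ with $w\cdot u\geq0$ and $w\cdot d>0$ for all $d\in D'_S$. (If $D'_S$ is empty, take $w=u$.) Adding a small positive multiple of $u$ makes all these finitely many inequalities strict. By rational approximation and scaling we may take $w\in\Z^k$. Now $D'_S$ is not of the form $\{\ell,-\ell\}$, so it equals $D_S$. Thus $w$ is a pivot direction with $w\cdot u>0$, a contradiction.

\smallskip\noindent\textbf{Step 2.} \emph{For each $S\in\mathcal{A}$ there are a sequence $d^S_1,d^S_2,\dots$ in $D'_S$ and a number $R_S$ such that, for all $j\geq0$,}
\begin{equation}\label{eq:balance}
|d^S_1+\dots+d^S_j+jt_Su|\leq R_S.
\end{equation}

This is a standard balancing argument (compare~\cite{Tijdeman}). Write $-t_Su=\sum_d\lambda_dd$ as a convex combination over $D'_S$. Let $\epsilon_d(j)$ be $j\lambda_d$ minus the number of occurrences of $d$ among the first $j$ entries. The $\epsilon_d(j)$ sum to zero, so some $d$ has $\epsilon_d(j)+\lambda_d>0$. Take this $d$ as the next entry. By induction, $\epsilon_d(j)>-1$ for all $d$ and $j$. Since their sum is zero, $|\epsilon_d(j)|\leq|D'_S|$. The vector in~\eqref{eq:balance} equals $-\sum_d\epsilon_d(j)d$ and is therefore bounded.

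Put $R=k+\sum_{S\in\mathcal{A}}(R_S+t_S)$.

\smallskip\noindent\textbf{Step 3.} \emph{There is a point $p\in\R^k$ such that every instance within distance $R$ of the ray $\{p+tu\mid t\geq0\}$ is regular and satisfies the guard.}

Since the guard is wide, $\{y\mid Cy>0\}$ is a non-empty open set. It contains a point $y_1$ outside the kernels of the finitely many non-zero matrices $A_\tau$. For small $\eta>0$, the vector $y=u+\eta y_1$ satisfies
\[
Cy>0,\qquad A_\tau y\neq0,\qquad (A_\tau y)\cdot(A_\tau u)\geq0\qquad(\tau\in\T).
\]
The last two properties follow by continuity if $A_\tau u\neq0$, and from the choice of $y_1$ if $A_\tau u=0$. For all $\mu,t\geq0$ we obtain
\[
C(\mu y+tu)\geq\mu Cy,\qquad |A_\tau(\mu y+tu)|\geq\mu|A_\tau y|.
\]
If $z$ is not regular, then for some $\tau$ the vector $A_\tau z$ lies in a fixed finite set. So $p=\mu y$ has the required property for large $\mu$.

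\smallskip\noindent\textbf{Step 4.} \emph{The paths.}

Let $T>0$, and choose an instance $z_0$ within distance $k$ of $p+Tu$. Put $\theta_0=0$. Given $z_i$ and $\theta_i\leq T$, let $S=S_{z_i}$, and suppose that this is the $j$th occurrence of $S$ in $S_{z_0},\dots,S_{z_i}$. Set
\[
z_{i+1}=z_i+d^S_j,\qquad \theta_{i+1}=\theta_i+t_S.
\]
Grouping the steps by $S$ and applying~\eqref{eq:balance} gives
\[
\bigl|z_i-\bigl(p+(T-\theta_i)u\bigr)\bigr|\leq R.
\]
By Step~3, as long as $\theta_i\leq T$, the instance $z_i$ is regular and lies in the guard. Hence $S_{z_i}$ is defined and belongs to $\mathcal{A}$, and the next step is an edge of the dependency graph.

The points $z_i$ with $\theta_i\leq T$ are distinct and lie in a bounded set. So there is an $i$ with $\theta_i\leq T<\theta_{i+1}$. Then $T-\theta_i\leq R$, and hence $|z_i-p|\leq2R$. As $T$ is arbitrary, the finite set of instances within distance $2R$ of $p$ is reachable from infinitely many instances. This contradicts Lemma~\ref{lem:graph}.\done
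\end{proof}

We can now prove the theorem. Suppose that a model $J$ of $\phi$ satisfies one of the two conditions. Then $J$ satisfies every $\Phi_n$, so the algorithm does not return \textsc{Unsat}. By Lemma~\ref{lem:suff}, $J$ also satisfies $\Psi(\rho_i,n)$ for some $i$ and all large $n$, so the algorithm returns \textsc{Sat}. This proves (a), and one implication each of (b) and (c). An answer \textsc{Sat} yields a certificate by Theorem~\ref{thm:sound}. A certificate yields a model with the respective condition by Lemmas~\ref{lem:one} and~\ref{lem:many}.\done

\subsection*{Proof of Property~\ref{prop:sum}:}

Here $K=\R^k$. Assume the spanning condition, and take $W$ as in the proof of Lemma~\ref{lem:suff}. Its convex hull contains $0$, since otherwise separation gives a $u$ with $w\cdot u<0$ for all $w\in W$. By Carath\'eodory's theorem, $0$ is a convex combination, with positive coefficients, of at most $k+1$ affinely independent elements of $W$. The coefficients are uniquely determined and hence rational. Positive integer multiples of pivot directions are pivot directions, so clearing denominators gives the list.

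Conversely, given such a list and $u\neq0$, some member $w$ has $w\cdot u\geq0$. The associated set $D_S$ contains no opposite vectors and is therefore finite. Perturbing $w$ as in Step~1 above gives a pivot direction $w'$ with $w'\cdot u>0$.\done

\subsection*{Proof of Corollary~\ref{cor:dec}:}

Under the assumptions, the solvable sets, the offsets and the truth of $\Psi(\rho,n)$ do not depend on the interpretation. If the respective condition holds, then by Lemma~\ref{lem:suff} some $\Psi(\rho_i,n)$ with $i\leq n$ is true. The algorithm stops in round $n$ at the latest, whether or not $\Phi_n$ is satisfiable. Its answer also tells us whether a certificate exists.

In case (c), compute the sets $S$ that are solvable everywhere and have finite $D_S$. Only these can give pivot directions. The inequalities on $w$ are strict and homogeneous, so we may let $w$ range over $\R^k$. The spanning condition is then a sentence about the ordered field of reals, and is decidable. If it fails, there is no certificate. If it holds, run the algorithm.

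In case (b), compute for both signs the game in the proof of Lemma~\ref{lem:one}. It depends only on the offsets and on the eventually periodic pattern of solvable sets. If some residue has no outgoing edge, or (G1) fails, that proof shows that there is no certificate. Otherwise its last paragraph establishes the periodic condition, and we run the algorithm.\done

\subsection*{Proof of Property~\ref{prop:undec}:}

It is undecidable whether a deterministic two-counter machine halts when started with zero counters~\cite{Minsky}. Let $M$ be such a machine, with states $0,\dots,h$, initial state $0$ and halting state $h>0$. Let $F$ be
\[
q(0)=0\wedge a(0)=0\wedge b(0)=0\wedge c\geq0\wedge q(c)=h.
\]
Let $Q$ state, for each $0\leq i<h$, that if $q(x)=i$, then $(q(x+1),a(x+1),b(x+1))$ is the result of applying instruction $i$ to the counter values $a(x)$ and $b(x)$.

In a model, the values at $0,1,2,\dots$ follow the run of $M$ until it halts, so $q(c)=h$ forces it to halt. Conversely, a halting run extends to a model by setting $q=-1$ elsewhere.

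The three terms with argument $x+1$ form a solvable set at every instance. So do the three terms with argument $x$, by choosing $q(x)=-1$. Thus the requirements of \req\ hold under every interpretation, and by Theorem~\ref{thm:main} the formula is satisfiable iff it has a certificate. It is stationary because $x$ occurs only inside arguments.\done

\subsection*{Proof of Theorem~\ref{thm:limits}:}

Given a machine $M$ as above, we construct in each class a formula that is unsatisfiable if $M$ halts, and has a certificate otherwise. A sound algorithm that is complete for certificates would then semi-decide non-halting, which is impossible.

\smallskip\noindent\textbf{A machine with fuel.}
Let $M'$ have the counters of $M$ and two more, for available and for used fuel. Before each step of $M$, it stops if no fuel is available, and otherwise moves one unit from available to used. When $M$ reaches its halting state, $M'$ counts both counters of $M$ down to zero, moves all used fuel back, and restarts $M$. Then:
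\begin{enumerate}
\item[$(*)$] If $M$ halts, there is a cyclic run. Otherwise, there is no infinite run from any configuration.
\end{enumerate}
For the first claim, start in the initial configuration of $M$ with enough available fuel and none used. For the second, every run stops or restarts after finitely many steps. At the second restart the counters of $M$ are zero, so no third restart occurs.

\smallskip\noindent\textbf{Configurations as instances.}
We now build a transition system on $\Z^k$ that satisfies $(*)$ and has finitely many transitions $e$, each of the form
\[
z\to_e z'\quad\text{iff}\quad \mathrm{out}_e(z)\ \text{ and }\ s_e(z)=t_e(z').
\]
Here $\mathrm{out}_e$ is a quantifier-free Presburger formula, and $s_e,t_e$ are injective affine maps with integer coefficients. The encodings are Minsky's~\cite{Minsky}.

For (i), store the four counters as the exponents of $2,3,5,7$ in a register $n\geq1$. Every $n\geq1$ represents some counter values, and its other prime factors are never changed, so $(*)$ is preserved. A transition from state $q$ to state $q'$ tests $n\bmod210$ and multiplies $n$ by a positive fraction $\alpha/\beta$, where the test implies $\beta\mid n$. Number the states $0,\dots,L-1$, and represent $(q,n)$ by $Ln+q$. Then we can take $s_e(x)=\alpha(x-q)$ and $t_e(x)=\beta(x-q')$. Integers that represent no configuration have no transitions.

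For (ii), add a register $n'\geq0$, and replace each of these transitions by two loops, each with a new state of its own. The first loop is entered from $q$ if $n\geq1$, $n'=0$ and the test succeeds. While $n\geq\beta$, it subtracts $\beta$ from $n$ and adds $\alpha$ to $n'$. When $n=0$, control passes to the second loop. This loop moves $n'$ back to $n$ one unit at a time, and exits to $q'$ when $n'=0$. Neither loop can run forever, and a passage between two consecutive old states performs exactly one old transition. So $(*)$ is preserved. Represent $(q,n,n')$ by $(Ln+q,n')$, where $L$ is the new number of states. Each transition is now a translation by a fixed vector $d_e$, and we take $s_e(\bar x)=\bar x+d_e$ and $t_e(\bar x)=\bar x$.

\smallskip\noindent\textbf{The formula.}
By quantifier elimination, compute a quantifier-free formula $\mathrm{in}_e$ that defines the targets of transition $e$. With one function symbol $f_e$ for each transition, consider
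\[
\forall\bar x.\;\bigwedge_{e,e'}\Bigl(\mathrm{in}_e(\bar x)\wedge\mathrm{out}_{e'}(\bar x)\Rightarrow f_e(t_e(\bar x))>f_{e'}(s_{e'}(\bar x))\Bigr).
\]
It belongs to class (i) or (ii), respectively.

Suppose that there is a cycle $z_0\to_{e_0}z_1\to_{e_1}\cdots\to z_0$. In a model, the values
\[
v_i=f_{e_i}(s_{e_i}(z_i))=f_{e_i}(t_{e_i}(z_{i+1}))
\]
would satisfy $v_i>v_{i+1}$ all around the cycle. So the formula is unsatisfiable.

Suppose that there is no infinite run. Then the reversed transition relation is well-founded, and it extends to a well-order with $z\prec y$ whenever $y\to_e z$. Let $I$ be empty, and put
\[
X_z=\{f_e(t_e(z))\mid \mathrm{in}_e(z)\}.
\]
Consider a cell $f_e(t_e(z))\in X_z$, and let $y\to_e z$. By injectivity, the term $f_e(t_e(\bar x))$ denotes this cell only at $z$, and the term $f_e(s_e(\bar x))$ denotes it only at $y\succ z$. So the cell occurs in no earlier instance, and on no right-hand side of an inequality of instance $z$. Sufficiently large values for the cells in $X_z$ therefore satisfy that instance. This is a certificate.\done

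\end{document}
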